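# Three Speed Levels Suffice for Condensation in an Exclusion Process with Acceleration and Braking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exclusion processes in which vehicles accelerate and brake form large jams in simulations, but these jams appear to be finite-size effects. We ask whether finitely many speed levels and two-site rules can sustain a macroscopic jam above a non-trivial critical density. For steady states that have a positive product form over jams, the answer is no if each vehicle reacts only to the site ahead. With overtaking, three levels are enough. We give a six-parameter family of such processes, irreducible on the ring at fixed number of vehicles, and compute its steady state. It condenses exactly when the ratio of a braking rate to an acceleration rate lies below an explicit threshold. The critical density $d_c$ then has a closed form. Above $d_c$, one jam absorbs the excess vehicles and the fundamental diagram is a straight line with positive flux. On the infinite line, in the same range of parameters, no translation-ergodic stationary measure has a density strictly between $d_c$ and $1$.

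## 1 Introduction

On a congested highway, wide jams coexist with moving traffic, and the fundamental diagram (FD), which relates flux to density, has a roughly linear decreasing branch [1]. In statistical physics this suggests condensation: the fluid cannot hold more than a critical density, and the excess gathers in one macroscopic cluster. Furtlehner, Lasgouttes and Samsonov [2] looked for this effect in a two-speed version of the totally asymmetric exclusion process (TASEP), whose acceleration and braking rules involve two neighbouring sites. They saw large jams when braking is rare compared with acceleration. From simulations and an approximate queueing model they concluded that these jams do not survive the thermodynamic limit, and they remarked that more speed levels might change this.

The standard condensation mechanisms use something that such a model lacks. In the zero-range process [3, 4], the first vehicle of a jam knows the length of the whole jam. Other models give each vehicle a permanent random speed [5, 6], or let each new jam draw its speed from a continuum [7]. There are also rigorous results for models in which isolated vehicles move deterministically [8, 9].

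Less is known for homogeneous stochastic lattice gases with finitely many local states. The ABC model separates at all densities, with a vanishing current [10]. In the Arndt–Heinzel–Rittenberg model, an exact grand canonical computation shows that the apparent condensation transition is only a crossover [11]. Kafri, Levine, Mukamel, Schütz and Török [12] explained this by the decay $n^{-3/2}$ of the weight of a domain of length $n$, whereas condensation requires an exponent larger than $2$. Models with such an exponent and a non-zero current were proposed in [13], but their transition rests on the criterion conjectured in [12]. We know of no earlier proof of a transition of this type for an irreducible, homogeneous, finite-range lattice gas in one dimension with finitely many local states.

We ask whether it can occur in a multi-speed TASEP with two-site rules, and whether it is compatible with the partial balance used in [2] to obtain product forms. Both answers are positive. In our example, stalled vehicles accumulate in a long jam and slow down those that pass them. The jam thereby keeps a rough record of its own length, although every rule is local. The exponent of the jam weights can take any positive value.

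Section 2 defines the processes and maps them to tandem queues. Section 3 deals with product forms: it excludes condensation in product form for drivers who only look ahead, and solves the three-speed model. Section 4 establishes the transition and computes the FD, together with its fluctuations in the condensed phase. Section 5 shows that an interval of densities is missing on the infinite line. Two longer proofs are given in the appendices.

## 2 Multi-speed exclusion processes with overtaking

### 2.1 Model definition

A site is either empty, written $O$, or holds a vehicle whose speed level belongs to a finite set $S$. Vehicles move to the right. We consider continuous-time processes with three kinds of rules on neighbouring sites, where $s,t,s',t'\in S$:

$$
st\to s't'\ \ \text{(contact)},\qquad sO\to s'O\ \ \text{(change of level)},\qquad sO\to Ot\ \ \text{(hop)}.
$$

The last rule has rate $\mu(s,t)$, and $\mu(s)=\sum_t\mu(s,t)$ is the speed of level $s$. We say that drivers *only look ahead* if $t'=t$ in every contact rule. The two-speed process of [2] has this property.

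The *three-speed model* has $S=\{A,B,C\}$, for fast, slow and stalled vehicles. Their speeds are $\mu(A)=\mu_a>\mu(B)=\mu_b>\mu(C)=0$. The other parameters are $\gamma,\delta>0$ and $p,r\in(0,1)$.

| Rule | Rate | Meaning |
|---|---|---|
| $sO\to OA$ | $p\,\mu(s)$ | a vehicle hops and is then fast |
| $sO\to OB$ | $(1-p)\,\mu(s)$ | a vehicle hops and is then slow |
| $AO\to CO$ | $\delta$ | a fast vehicle brakes to a stop |
| $CO\to AO$ | $\gamma$ | a stalled vehicle accelerates |
| $AB\to BA$ | $\mu_a-\mu_b$ | fast passes slow |
| $BC\to CB$ | $\mu_b$ | slow passes stalled |
| $AC\to CA$ | $r\mu_a$ | fast passes stalled |
| $AC\to CB$ | $(1-r)\mu_a$ | fast passes stalled and slows down |

Thus a vehicle exchanges places with a slower one ahead at a rate equal to their speed difference. The results depend on the combinations

$$
\theta=p\Bigl(1-\frac{\mu_b}{\mu_a}\Bigr),\qquad
\kappa=\frac{\delta}{\gamma}\,\frac{\mu_b}{\mu_a-\mu_b},\qquad
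\beta=\frac{\log\kappa}{\log r}. \tag{1}
$$

### 2.2 Known limiting cases

If $p=1$, $\delta=0$ and all vehicles start fast, the model is the TASEP. Overtaking at the speed difference is the rule of Karimipour [14]. In his model every level is conserved, and the steady state on the ring is uniform. Here only the total number of vehicles is conserved.

### 2.3 Relation to tandem queues

Consider a ring with $N\ge1$ vehicles and $L\ge2$ empty sites. Starting just after an empty site, a configuration reads

$$
w_1\,O\,w_2\,O\cdots w_L\,O,
$$

where each *jam* $w_i$ is a possibly empty word over $S$. In a word $w=s_1\cdots s_n$ of length $|w|=n$, we call $s_1$ the rear and $s_n$ the head. We set $\mu(w)=\mu(s_n)$ and $\mu(\emptyset)=0$.

A hop removes the head of $w_i$ and adds a letter at the rear of $w_{i+1}$. The other rules act inside one word, with rates denoted $Q(w,w')$. This is the mapping of [2] in which empty sites are servers. It is exact here because the state of a queue is the entire word.

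## 3 Product form of jams at steady state

### 3.1 Partial balance

We say that a process has a *positive product form* if there is a function $f>0$ on words, with $f(\emptyset)=1$, such that $\prod_i f(w_i)$ is an invariant weight on every ring with $L\ge2$. Write

$$
Q^*f(w)=\sum_{w'}\bigl[f(w')Q(w',w)-f(w)Q(w,w')\bigr].
$$

**Proposition 3.1.** *A function $f>0$ with $f(\emptyset)=1$ gives a product form if and only if there are constants $\lambda_t\ge0$, $t\in S$, such that*

$$
\sum_s\mu(s,t)f(ws)=\lambda_t f(w)\qquad\text{for all } w,\ t, \tag{2}
$$

$$
Q^*f(w)+\lambda_{s_1}f(s_2\cdots s_n)=\mu(s_n)f(w)\qquad\text{for all } w=s_1\cdots s_n\neq\emptyset. \tag{3}
$$

Sufficiency is the multi-class form of the product form theorem of [2], which goes back to Kelly [15]. General converses are given in [16]. The proof in our setting is short.

*Proof.* Put

$$
\mathcal O_t(w)=\sum_s\mu(s,t)\frac{f(ws)}{f(w)},\qquad
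\mathcal I_t(w)=\mathbf 1_{\{s_1=t\}}\frac{f(s_2\cdots s_n)}{f(w)},\qquad
H(w)=\frac{Q^*f(w)}{f(w)}-\mu(w),
$$

with $\mathcal I_t(\emptyset)=H(\emptyset)=0$. The balance equation of a configuration, divided by its weight, is

$$
\sum_{i=1}^L\Bigl[H(w_i)+\sum_t\mathcal O_t(w_{i-1})\,\mathcal I_t(w_i)\Bigr]=0,\qquad w_0=w_L. \tag{4}
$$

Under (2) and (3), every bracket vanishes. Conversely, assume (4) and set $\lambda_t=\mathcal O_t(\emptyset)$. The configuration $(w,\emptyset)$ gives (3). The configuration $(w,t,\emptyset)$ then gives $(\mathcal O_t(w)-\lambda_t)/f(t)=0$, which is (2). ∎

### 3.2 Canonical ensemble

Given a positive product form, define

$$
W_n=\sum_{|w|=n}f(w),\qquad g(z)=\sum_{n\ge0}W_nz^n,\qquad
\pi_z(w)=\frac{f(w)z^{|w|}}{g(z)},\qquad R(z)=\frac{zg'(z)}{g(z)}.
$$

The jams, read from a uniformly chosen empty site, have a law $P_{L,N}$ proportional to $\prod_i f(w_i)$. For any $z>0$ with $g(z)<\infty$, this is $\pi_z^{\otimes L}$ conditioned on $\sum_i|w_i|=N$.

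Suppose that $g$ has radius of convergence $z_*\in(0,\infty)$. The mean jam length $R(z)$ increases strictly from $0$ to $\rho_c=R(z_*-)$. Since $\log g(z)=\int_0^zR(v)\,dv/v$,

$$
g(z_*)=\infty\ \Longrightarrow\ \rho_c=\infty. \tag{5}
$$

Let $z(\rho)$ solve $R(z)=\rho$ when $\rho<\rho_c$, and let $z(\rho)=z_*$ otherwise. The following facts are standard.

**Proposition 3.2.** *Let $L\to\infty$ and $N/L\to\rho\in[0,\infty)$.*

*(i) For fixed $m$, the law of $(w_1,\dots,w_m)$ under $P_{L,N}$ converges to $\pi_{z(\rho)}^{\otimes m}$.*

*(ii) If $0<\rho<\rho_c$, there is a constant $K$ such that $P_{L,N}(\max_i|w_i|>K\log L)\to0$.*

*Proof.* For the lengths $|w_i|$, statement (i) is the equivalence of ensembles for arbitrary positive weights $W_n$ [17, Theorems 11.4 and 11.7]. It extends to words because, in both ensembles, the words are independent given their lengths, with laws $f(w)/W_{|w|}$.

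For (ii), choose $z_L$ with $R(z_L)=N/L$. It stays in a compact subset of $(0,z_*)$, so the jam lengths under $\pi_{z_L}$ have uniformly exponential tails. By the local central limit theorem, the conditioning event has probability at least $cL^{-1/2}$. A union bound concludes. ∎

### 3.3 Drivers who only look ahead

Adding speed levels is not enough by itself to produce condensation in product form.

**Theorem 3.3.** *Let $S$ be any finite set. Assume that drivers only look ahead, that an isolated vehicle eventually hops whatever its initial level, and that the process has a positive product form. Then $g$ is rational and $\rho_c=\infty$. At every density in $(0,1)$, the longest jam is $O(\log L)$ with probability tending to one.*

*Proof.* Let $G$ be the generator of the level of an isolated vehicle, killed when the vehicle hops. It is invertible by assumption. Let $m_n(s)$ be the total weight of the words of length $n$ with head $s$. Regard $m_n$ and $\Lambda=(\lambda_t)$ as row vectors, and put $\lambda=\sum_t\lambda_t$.

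Sum (3) over the words of length $n$ with head $s$. Contact rules do not change the head, so their contributions cancel. What remains is

$$
m_1G+\Lambda=0,\qquad m_nG+\lambda m_{n-1}=0\quad(n\ge2).
$$

Hence $W_n=\lambda^{n-1}\Lambda(-G)^{-n}\mathbf 1$ for $n\ge1$, and $g$ is rational. All its coefficients are positive, so $0<z_*<\infty$, and $z_*$ is a pole by Pringsheim's theorem. Now apply (5) and Proposition 3.2(ii). ∎

The formula can be written $W_n=\lambda^n\,\mathbb E[T^n]/n!$, where $T$ is the time an isolated vehicle with initial law $\Lambda/\lambda$ takes to hop. It is a form of the distributional Little law [18].

### 3.4 The three-speed model

For $j\ge0$, set

$$
p_j=pr^j,\qquad a_j=\frac{\mu_b}{\mu_a}\,p_j,\qquad b_j=1-p_j,\qquad c_j=\frac\delta\gamma\,a_j. \tag{6}
$$

In a word, give a letter $A$, $B$ or $C$ the weight $a_j$, $b_j$ or $c_j$ respectively, where $j$ is the number of letters $C$ strictly to its left. Let $f(w)$ be the product of these weights. For example, $f(ACBCA)=a_0c_0b_1c_1a_2$.

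**Theorem 3.4.** *For all $N\ge1$ and $L\ge2$, the three-speed model on the ring is irreducible, and its steady state is proportional to $\prod_i f(w_i)$.*

*Proof.* We check (2) and (3) with $\lambda_A=p\mu_b$, $\lambda_B=(1-p)\mu_b$ and $\lambda_C=0$. Equation (2) follows from $\mu_aa_j+\mu_bb_j=\mu_b$.

For (3), note first that the two changes of level at the head are in detailed balance, since $\delta a_j=\gamma c_j$. They contribute nothing to $Q^*f$.

Next consider a pair of adjacent letters of $w$, with $j$ letters $C$ to its left. A contact rule conserves the number of $C$'s in the pair, so it leaves the weights of all other letters unchanged. The flows through this pair, divided by $f(w)$, are as follows.

| Pair in $w$ | Inflow | Outflow |
|---|---|---|
| $AA,\ BB,\ CC$ | $0$ | $0$ |
| $AB$ | $0$ | $\mu_a-\mu_b$ |
| $BA$ | $\mu_a-\mu_b$ | $0$ |
| $AC$ | $0$ | $\mu_a$ |
| $BC$ | $0$ | $\mu_b$ |
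| $CA$ | $r\mu_aa_j/a_{j+1}=\mu_a$ | $0$ |
| $CB$ | $\bigl((1-r)\mu_aa_j+\mu_bb_j\bigr)/b_{j+1}=\mu_b$ | $0$ |

For every pair $st$, inflow minus outflow equals $\mu(t)-\mu(s)$. The sum over pairs telescopes:

$$
Q^*f(w)=\bigl(\mu(s_n)-\mu(s_1)\bigr)f(w).
$$

Moreover $\lambda_{s_1}f(s_2\cdots s_n)=\mu(s_1)f(w)$. Indeed, both sides vanish if $s_1=C$. Otherwise, deleting $s_1$ does not affect the other weights, and we have $\lambda_A=\mu_aa_0$ and $\lambda_B=\mu_bb_0$. This proves (3).

The invariant weight is positive, so every configuration is recurrent. A vehicle with an empty site ahead can hop and become fast, after accelerating if it is stalled. By making every vehicle do so, any configuration leads to one with only fast vehicles. These configurations communicate through TASEP moves, so the chain is irreducible. ∎

## 4 Condensation and fundamental diagram

From now on we consider the three-speed model.

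### 4.1 Jam size distribution

We use the notation $(v;r)_j=\prod_{i=0}^{j-1}(1-vr^i)$ and Euler's identity

$$
\sum_{j\ge0}\frac{v^j}{(r;r)_j}=\frac1{(v;r)_\infty},\qquad 0\le v<1. \tag{7}
$$

**Proposition 4.1.** *(i) If $\kappa<1$, then*

$$
W_n=\sum_{j\ge0}e_j\,(1-\theta r^j)^n,\qquad e_j=(\kappa;r)_\infty\frac{\kappa^j}{(r;r)_j}. \tag{8}
$$

*Moreover, there is a continuous positive function $\Psi$ of period $1$ such that*

$$
W_n=(\theta n)^{-\beta}\Bigl[\Psi\bigl(\log_{1/r}(\theta n)\bigr)+o(1)\Bigr]. \tag{9}
$$

*(ii) For every $\kappa>0$ we have $z_*=1$. If $\kappa\ge r^2$, then $\rho_c=\infty$. If $\kappa<r^2$, then*

$$
g(1)=\frac1{\theta(1-\kappa/r)},\qquad 1+\rho_c=\frac1{\theta(1-\kappa/r^2)}. \tag{10}
$$

*Proof.* From (1) and (6),

$$
a_j+b_j=1-\theta r^j,\qquad c_j=\kappa\theta r^j. \tag{11}
$$

Splitting off the rear letter gives $W_n=F_n(\theta)$, where $F_0=1$ and

$$
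F_{n+1}(y)=(1-y)F_n(y)+\kappa y\,F_n(ry). \tag{12}
$$

(i) We show by induction that $F_n(y)=\sum_je_j(1-yr^j)^n$ for $y\in(0,1)$. The case $n=0$ is (7). Since $\kappa e_{j-1}=(1-r^j)e_j$ for $j\ge1$, the right side of (12) equals

$$
\sum_{j\ge0}e_j(1-yr^j)^n\bigl[1-y+y(1-r^j)\bigr]=\sum_{j\ge0}e_j(1-yr^j)^{n+1}.
$$

This proves (8).

Put $\tau=\log_{1/r}(\theta n)$. As $\kappa=r^\beta$,

$$
(\theta n)^\beta W_n=(\kappa;r)_\infty\sum_{j\ge0}\frac{r^{\beta(j-\tau)}}{(r;r)_j}\Bigl(1-\frac{r^{j-\tau}}n\Bigr)^n.
$$

Each term is at most a constant times $r^{\beta(j-\tau)}\exp(-r^{j-\tau})$. Shift $j$ by $\lfloor\tau\rfloor$ and apply dominated convergence, uniformly in the fractional part of $\tau$. This gives (9) with

$$
\Psi(\tau)=\frac{(\kappa;r)_\infty}{(r;r)_\infty}\sum_{j\in\mathbb Z}r^{\beta(j-\tau)}\exp(-r^{j-\tau}).
$$

(ii) Sorting words by their number $k$ of stalled vehicles gives

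$$
g(z)=\sum_{k\ge0}\frac{(z\kappa\theta)^k\,r^{k(k-1)/2}}{\prod_{j=0}^k(1-z+z\theta r^j)}, \tag{13}
$$

which converges for all $0\le z<1$. If $\kappa\ge1$, then (12) gives $W_n\ge1$. Hence $z_*=1$, and $\rho_c=\infty$ by (5).

If $\kappa<1$, then $z_*=1$ by (9), and (8) gives

$$
\sum_nW_n=\sum_j\frac{e_j}{\theta r^j},\qquad
\sum_n(n+1)W_n=\sum_j\frac{e_j}{\theta^2r^{2j}}.
$$

When $\kappa\ge r^2$ the second sum diverges. Then $\rho_c=\infty$, directly if $g(1)<\infty$ and by (5) otherwise. When $\kappa<r^2$, identity (7) evaluates the two sums as

$$
\frac1{\theta(1-\kappa/r)}\qquad\text{and}\qquad\frac1{\theta^2(1-\kappa/r)(1-\kappa/r^2)}.
$$

The second divided by the first is $1+\rho_c$. ∎

These formulas have two interpretations. First, (11) says that $W_n=\mathbb E[\kappa^{K_n}]$, where the chain $K_n$ starts at $0$ and, at each step, moves from $j$ to $j+1$ with probability $\theta r^j$. This is Morris's approximate counter [19]. Its analysis by $q$-series, with periodic corrections as in (9), is due to Flajolet [20]. The counter stays near $\log_{1/r}n$, and a factor $\kappa$ per stalled vehicle then produces the power $n^{-\beta}$.

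Second, (8) is the weight of the queue of Furtlehner and Lasgouttes [7] in which each new jam draws the speed $\mu_b/(1-\theta r^j)$ with probability $e_j$. Three levels with two-site rules therefore reproduce exactly the jam lengths of a model with infinitely many levels.

### 4.2 The condensation transition

By (1), the condition $\kappa<r^2$ reads

$$
\frac\delta\gamma<r^2\Bigl(\frac{\mu_a}{\mu_b}-1\Bigr). \tag{14}
$$

When it holds, the critical density of vehicles is

$$
d_c=\frac{\rho_c}{1+\rho_c}=1-p+p\,\frac{\mu_b}{\mu_a}\Bigl(1+\frac{\delta}{\gamma r^2}\Bigr)\in(0,1). \tag{15}
$$

Otherwise we set $d_c=1$. As in [2], the integrated flow is $\Phi=\sum_i\mu(w_i)$ and the flux is $\phi=\Phi/(N+L)$.

**Theorem 4.2.** *Consider the three-speed model at steady state, with $L\to\infty$ and $N/(N+L)\to d\in(0,1)$.*

*(i) The mean flux converges to*

$$
\phi(d)=\mu_b\,(1-d)\;z\Bigl(\frac d{1-d}\Bigr),
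$$

*where $z(\cdot)$ is obtained from (13) as in Section 3.2. Thus $\phi(d)<\mu_b(1-d)$ for $d<d_c$, and $\phi(d)=\mu_b(1-d)$ for $d\ge d_c$.*

*(ii) If $d<d_c$, the longest jam is $O(\log L)$ with probability tending to one. This covers all densities when (14) fails.*

*(iii) If (14) holds and $d>d_c$, then in probability*

$$
\frac{\max_i|w_i|}{N+L}\longrightarrow\frac{d-d_c}{1-d_c}.
$$

*The law of the other $L-1$ jams, listed downstream from the longest, is at total variation distance $o(1)$ from $\pi_1^{\otimes(L-1)}$. In particular the second longest jam is $O(L^{1/(\beta-1)})$ in probability, with $\beta>2$.*

*Proof.* Sum (2) over $t$, multiply by $z^{|w|+1}$ and sum over $w$. This shows that the mean of $\mu(w)$ under $\pi_z$ is $\mu_bz$. Since $\mu$ is bounded, (i) and (ii) follow from Propositions 3.2 and 4.1. Part (iii) is proved in Appendix A. ∎

For example, take the rates $\mu_a=100$, $\mu_b=\gamma=10$, $\delta=1$ used in the simulations of [2], together with $p=0.9$ and $r=1/2$. Then $d_c=0.226$.

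### 4.3 Gaussian fluctuations in the condensed phase

The large deviation formalism of [2] gives the scatter of the FD in the absence of condensation. On the linear branch, the scatter has a closed form.

**Proposition 4.3.** *If (14) holds and $d>d_c$, then $(\Phi-\mu_bL)/\sqrt L$ converges in law to a centred Gaussian variable with variance*

$$
\sigma^2=p\,\mu_b(\mu_a-\mu_b)\,\frac{1-\kappa/r}{1-\kappa},
$$

*which does not depend on $d$.*

*Proof.* The longest jam contributes at most $\mu_a$ to $\Phi$. By Theorem 4.2(iii) and the central limit theorem, the statement holds with $\sigma^2$ equal to the variance of $\mu(w)$ under $\pi_1$. This variable has mean $\mu_b$ and takes its values in $\{0,\mu_b,\mu_a\}$, so

$$
\sigma^2=\mathbb E\bigl[\mu(w)(\mu(w)-\mu_b)\bigr]=\frac{\mu_a(\mu_a-\mu_b)}{g(1)}\sum_wf(wA).
$$

By (6) and (11), $1-a_j-b_j-c_j=(1-\kappa)(\mu_a/\mu_b-1)\,a_j$. Hence

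$$
W_n-W_{n+1}=(1-\kappa)\,\frac{\mu_a-\mu_b}{\mu_b}\sum_{|w|=n}f(wA).
$$

The left sides sum to $1$. Therefore $\sigma^2=\mu_a\mu_b/\bigl((1-\kappa)g(1)\bigr)$, and (10) concludes. ∎

## 5 Stationary measures on the infinite line

Assume (14), and run the same rules on $\mathbb Z$. For $z\in[0,1]$, let $\nu_z$ be the translation-invariant measure under which the empty sites form a renewal process and the words between them are independent with law $\pi_z$. Its density of vehicles is $R(z)/(1+R(z))$, which ranges over $[0,d_c]$.

Theorem 4.2 does not by itself exclude a denser fluid that is stationary on the line but is not selected on the ring. Such a state would extend the fluid branch of the FD beyond $d_c$. The next theorem shows that there is none.

**Theorem 5.1.** *Assume (14). Let $\nu$ be a translation-invariant probability measure that gives no mass to the configurations without empty sites. Then $\nu$ is stationary if and only if it is a mixture of the measures $\nu_z$, $z\in[0,1]$.*

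*Proof.* See Appendix B. ∎

**Corollary 5.2.** *Assume (14). A translation-invariant stationary measure of density $d>d_c$ gives probability at least $(d-d_c)/(1-d_c)$ to a completely full road. No translation-ergodic stationary measure has a density in $(d_c,1)$.*

*Proof.* The set of full configurations and its complement are both preserved by translations and by the dynamics. Let $\varepsilon$ be the probability of the first set. Theorem 5.1, applied to the restriction to the second set, gives $d\le\varepsilon+(1-\varepsilon)d_c$. For an ergodic measure, $\varepsilon$ is $0$ or $1$. ∎

## 6 Conclusion and Perspectives

A multi-speed TASEP with three levels and two-site rules can have a true condensation transition. The control parameter is the ratio of braking to acceleration, as the simulations of [2] suggested for the two-speed process. Among processes with a positive product form, the transition requires that a vehicle can be affected by the one behind it. In our model overtaking provides this.

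The solution uses the tuning of the overtaking rates to the speed differences, and we do not know whether the transition survives general perturbations of the rules. We also leave open whether two levels can suffice. In particular, Theorem 3.3 assumes a product form, so it does not settle the case of the two-speed process of [2].

## Appendix A. Complement to Section 4.2: the single macroscopic jam

The total variation statement is of the type proved by Armendáriz and Loulakis [21] for zero-range processes. We give the argument because of the periodic factor in (9).

Let $w_1,w_2,\dots$ be independent with law $\pi_1$. Put $n_i=|w_i|$, $S_k=n_1+\dots+n_k$ and $\bar\pi(n)=W_n/g(1)$. The $n_i$ have law $\bar\pi$ and mean $\rho_c$. By (9), $n^\beta\bar\pi(n)$ is bounded above and away from zero for $n\ge1$. Also by (9), $\bar\pi(n')/\bar\pi(n)\to1$ whenever $n\to\infty$ and $n'/n\to1$.

Let $\rho=d/(1-d)>\rho_c$ and $M=\lfloor N-\rho_cL\rfloor$, so that $M\sim(\rho-\rho_c)L$. Since $\beta>2$, we can choose $a<1$ so close to $1$ that $h=L^a$ satisfies

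$$
Lh^{1-\beta}\to0,\qquad L^2h^{1-2\beta}=o(L^{1-\beta}). \tag{16}
$$

Call a jam *long* if its length exceeds $h$. We split the event $\{S_L=N\}$ according to the number of long jams.

*No long jam.* Using $e^v\le1+v+v^2$ on $[0,1]$, and $\mathbb E[n_1^2;\,n_1\le h]=o(h)$, we get

$$
\mathbb E\bigl[e^{n_1/h};\,n_1\le h\bigr]\le\exp\bigl((\rho_c+o(1))/h\bigr).
$$

Markov's inequality then gives, for $k\in\{L-1,L\}$ and large $L$,

$$
\mathbb P\Bigl(S_k\ge N-\tfrac M2,\ \max_{i\le k}n_i\le h\Bigr)\le\exp(-cL^{1-a}). \tag{17}
$$

So this case has probability $o(L^{1-\beta})$.

*At least two long jams.* Choose two of them, and condition on all lengths except that of the second. The probability is at most

$$
L^2\,\mathbb P(n_1>h)\,\sup_{n>h}\bar\pi(n)=O(L^2h^{1-2\beta})=o(L^{1-\beta}).
$$

*Exactly one long jam.* The probability that $S_L=N$ and only $w_L$ is long equals $\bar\pi(M)\,\mathbb E Y_L$, where

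$$
Y_L=\frac{\bar\pi(N-S_{L-1})}{\bar\pi(M)}\;\mathbf 1\Bigl\{N-S_{L-1}>h,\ \max_{i<L}n_i\le h\Bigr\}.
$$

By the law of large numbers and (16), $Y_L\to1$ in probability. On $\{S_{L-1}<N-M/2\}$, it is bounded by a constant. By (17), its expectation on the complement tends to zero. Hence $Y_L\to1$ in $L^1$.

This last case therefore has probability $(1+o(1))L\bar\pi(M)$, which is of order $L^{1-\beta}$ and dominates the other two. Under $P_{L,N}$ there is thus exactly one long jam with probability tending to one. By cyclic symmetry, on this event the other jams have density $Y_L/\mathbb EY_L$ with respect to $\pi_1^{\otimes(L-1)}$. This proves the total variation statement.

It follows that the long jam has length $(\rho-\rho_c)L+o(L)$ in probability, and $(\rho-\rho_c)(1-d)=(d-d_c)/(1-d_c)$. The bound on the second longest jam follows from $\mathbb P(n_1>n)=O(n^{1-\beta})$. ∎

## Appendix B. Complement to Section 5: classification of stationary measures

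The rates are bounded and of finite range. A measure is therefore stationary if and only if the generator of every local function has mean zero [22]. We call *pattern* an event that prescribes a string $Ow_1O\cdots w_mO$ at a given position.

**The measures $\nu_z$ are stationary.** Take rings with $N/L\to R(z)$. By Proposition 3.2(i), the probability of a pattern converges to $(1+R(z))^{-1}\prod_i\pi_z(w_i)$, which is its $\nu_z$-probability. Up to a $\nu_z$-null set, any cylinder event is a countable disjoint union of patterns contained in it. Fatou's lemma, applied to the event and to its complement, shows that the ring measures converge locally to $\nu_z$. Hence $\nu_z$ is stationary, and so is any mixture.

For the converse, let $\nu$ be as in Theorem 5.1 and stationary. We adapt the entropy method of Holley [23] to blocks of queues.

**Step 1: an open tandem.** Condition $\nu$ on the origin being empty. Let $w_0$ be the jam just behind the origin, and $w_1,w_2,\dots$ those ahead of it. By the recurrence theorems of Poincaré and Kac, these words form a stationary sequence with $\mathbb E|w_1|<\infty$. Let $P_m$ be the law of $x=(w_1,\dots,w_m)$, and let

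$$
\alpha(x)=\mathbb E[\mu(w_0)\mid x]\in[0,\mu_a],
$$

with $\alpha(x)=0$ if $P_m(x)=0$.

Define rates $q_\alpha(x,y)$ on $m$-tuples of words, for three kinds of moves:

- *bulk moves*, namely the internal moves of each queue and the hops from queue $i$ to queue $i+1$ for $i<m$, at the rates of the model;
- *departure* of the head of $w_m$, at rate $\mu(w_m)$;
- *arrival* of $A$ or $B$ at the rear of $w_1$, at rates $p\,\alpha(x)$ and $(1-p)\,\alpha(x)$.

Stationarity of $\nu$, applied to the pattern $Ow_1O\cdots w_mO$, gives

$$
\sum_yP_m(y)\,q_\alpha(y,x)=P_m(x)\sum_yq_\alpha(x,y). \tag{18}
$$

To see this, note that only three moves other than bulk moves create or destroy the pattern. A hop onto its first site destroys it, at mean rate $\alpha(x)$. A hop out of its first site creates it; by translation invariance this gives the arrival term on the left. A hop out of its last site also creates it, and gives the departure term on the left.

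Let $q$ denote the same rates with $\alpha$ replaced by the constant $\mu_b$. By (2) and (3), the measure $\Pi_m=\pi_1^{\otimes m}$ satisfies (18) for the rates $q$.

**Step 2: a bound on entropy production.** Put $u_m=P_m/\Pi_m$ and

$$
J(x,y)=P_m(x)\,q_\alpha(x,y),\qquad \tilde J(x,y)=\Pi_m(x)\,q(x,y)\,u_m(y).
$$

The total rate out of $x$ is $O(1+\sum_i|w_i|)$, so $J$ is a finite measure. By (18), its two marginals coincide. In particular $u_m(x)$ and $u_m(y)$ are positive whenever $J(x,y)>0$. The balance equation for $\Pi_m$ gives

$$
\sum_{x,y}\tilde J(x,y)=\sum_{y,x}P_m(y)\,q(y,x)=\sum_{x,y}J(x,y)-\mathbb E\alpha+\mu_b. \tag{19}
$$

We claim that the following sum converges absolutely and vanishes:

$$
\sum_{x,y}J(x,y)\log\frac{u_m(y)}{u_m(x)}=0. \tag{20}
$$

Its positive part is at most $\sum J\,u_m(y)/u_m(x)\le(\mu_a/\mu_b)\sum\tilde J$, which is finite. Let $\ell_k$ be $\log u_m$ truncated to $[-k,k]$. Equality of the marginals gives $\sum J(x,y)\,(\ell_k(y)-\ell_k(x))=0$. As $k\to\infty$, the positive and negative parts of $\ell_k(y)-\ell_k(x)$ increase to those of $\log(u_m(y)/u_m(x))$. Monotone convergence proves the claim.

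Let $D(v,v')=v\log(v/v')-v+v'$, with $D(0,v')=v'$ and $D(v,0)=\infty$ for $v>0$. This function is non-negative, jointly convex and homogeneous of degree one, and it vanishes only when $v=v'$. The rates $q_\alpha$ and $q$ differ only on arrivals, so (19) and (20) give

$$
\sum_{x,y}D\bigl(J(x,y),\tilde J(x,y)\bigr)=\mathbb E\,D(\alpha,\mu_b)\le K,
\qquad K=\max_{0\le v\le\mu_a}D(v,\mu_b).
$$

Keeping only the bulk moves, we obtain for every $m$

$$
I_m:=\sum_{x\to y\ \text{bulk}}\Pi_m(x)\,q(x,y)\,D\bigl(u_m(x),u_m(y)\bigr)\le K. \tag{21}
$$

**Step 3: the bulk terms vanish.** Split $km$ queues into $k$ consecutive blocks of $m$ queues. Consider the terms of $I_{km}$ whose move lies inside a given block, and sum them over the words outside that block. By Jensen's inequality and the stationarity of $(w_i)$, the result is at least $I_m$. Thus $kI_m\le I_{km}\le K$ for all $k$, which forces $I_m=0$. Hence $u_m(x)=u_m(y)$ whenever a bulk move leads from $x$ to $y$.

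For $m\ge2$, bulk moves and their reversals connect all tuples that have the same number $n$ of vehicles. To see this, first send all vehicles to queue $m$. If that queue contains a letter $A$ or $B$, bring the rearmost such letter to the rear by reversing $AC\to CA$ or $BC\to CB$. Then return it to queue $m-1$ as an $A$, by reversing a hop. If queue $m$ contains only letters $C$, first accelerate its head. Repeating this leads to the tuple whose only non-empty word is $w_{m-1}=A^n$.

So $u_m$ depends only on $N_m=\sum_{i\le m}|w_i|$. In other words, given $N_m$, the law of $(w_1,\dots,w_m)$ is $P_{m,N_m}$.

**Step 4: identification.** By the ergodic theorem, $N_k/k$ converges almost surely to a finite random variable $\varrho$. For fixed $m$, Proposition 3.2(i) and bounded convergence give

$$
P_m(x)=\lim_{k\to\infty}\mathbb E\Bigl[P_{k,N_k}\bigl((w_1,\dots,w_m)=x\bigr)\Bigr]=\mathbb E\bigl[\pi_{z(\varrho)}^{\otimes m}(x)\bigr].
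$$

Let $\chi$ be the law of $z(\varrho)\in[0,1]$, and let $\nu(O)$ be the density of empty sites. The measures $\nu$ and

$$
\nu(O)\int_{[0,1]}\bigl(1+R(z)\bigr)\,\nu_z\,\chi(dz)
$$

agree on every pattern. Both are carried by configurations with infinitely many empty sites in each direction. They are therefore equal, and $\nu$ is a mixture of the $\nu_z$. ∎
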